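Claude

*Autonomous unpublished manuscript*

UDC 519.95

MATHEMATICS

# THE NUMBER OF CORRECTIONS OF A FINITELY CONVERGENT ALGORITHM AFTER ARBITRARY FAILURES

**1°.** Let $H$ be a Euclidean or real Hilbert space, and let the inequalities

$$(x,a_j)>0,\qquad |a_j|\le 1\quad (j=1,2,\dots)\tag{1}$$

be shown one at a time. An algorithm chooses $x_j\in H$ knowing $a_1,\dots,a_{j-1}$, and $a_j$ may depend on $x_1,\dots,x_j$. Step $j$ is a **correction** if $(x_j,a_j)\le0$. A **segment** is a finite or infinite set $J$ of consecutive steps. It has **complexity at most $D$** if there is a vector $u$ with $|u|^2\le D$ and $(u,a_j)\ge1$ for all $j\in J$. In the notation of Yakubovich⁽¹⁾, $D=|x_*|^2/\varepsilon_*^2$. A finitely convergent algorithm must, on every system of finite complexity, eventually stop moving and make no further corrections.

If the whole system has complexity at most $D$, the algorithm that starts from zero and adds $a_j$ at each correction makes at most $D$ corrections, without knowing $D$⁽¹ʼ²⁾. In infinite dimension no algorithm can guarantee fewer than $\lfloor D\rfloor$.

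It is observed in⁽¹⁾ that an algorithm converging from every starting point is reliable: for a cyclic system, a failure merely lengthens the computation. We ask how much it has to be lengthened. Define the **recovery function** $R(D)$ of an algorithm as the supremum of the number of corrections on a segment of complexity at most $D$, over all sequences (1) and all such segments. The inequalities preceding the segment may be false, inconsistent and arbitrarily numerous. The algorithm is told neither $D$ nor where the segment begins.

We show that in infinite dimension the price of such reliability is of order $\sqrt D$, up to a logarithm. In every $H$ there is a finitely convergent algorithm for which, from any initial state,

$$R(D)\le D+C\sqrt D\,\ln 2D\qquad(D\ge1),\tag{2}$$

where $C$ is an absolute constant (Theorem 1). If $H$ is infinite-dimensional, every algorithm satisfies (Theorem 2)

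$$\liminf_{D\to\infty}\frac{R(D)-D}{\sqrt D}\ge\frac18.\tag{3}$$

Whether the logarithm in (2) is needed remains open. Our algorithm stores all the violated inequalities and solves quadratic programs. Some additional memory of this kind is unavoidable: if $\dim H\ge4$ and $x_{j+1}$ is always a linear combination of $x_j$ and $a_j$, finite convergence forces $R(4)=\infty$ (Theorem 3).

The algorithms for (1) in⁽¹⁾ have this last form. So do later finitely convergent methods⁽³ʼ⁴⁾, when used on one inequality at a time without side constraints, and the shifting perceptron⁽⁵⁾. For a *known* $D$, projection onto the ball $|x|^2\le D$, the device of⁽⁶⁾, gives $4D$ corrections. Taking turns among such algorithms for $D=2^k$, with frequencies of order $k^{-2}$, gives $R(D)=O(D\ln^2D)$.

The closest published results known to us concern strongly adaptive learning⁽⁷ʼ⁸⁾. The regret bound $O(\sqrt{n\ln T})$ of⁽⁸⁾, for an interval of length $n$ ending at time $T$, yields $O(D\ln T)$ corrections on a segment. Here $T$ counts all corrections since the start, so this does not bound $R(D)$. For regret the dependence on $T$ is essential: in the expert model of⁽⁹⁾, a bound independent of the position of the interval must grow linearly with its length. Estimate (2) removes $T$ and also has the optimal leading constant.

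Our construction borrows several devices: starting a learner at every moment⁽¹⁰⁾, multiplicative weights⁽¹¹⁾ with individual rates⁽⁷⁾, continually adding fresh weight⁽¹²⁾, and cancelling second-order terms against a surplus of the learners⁽¹³⁾. Fresh weight normally costs a fixed fraction of the steps. Part b) of the lemma below shows that here it pays for itself. This and the cutoff (7) are the new ingredients.

**2°.** Let $b_1,b_2,\dots$ be arbitrary vectors with $|b_i|\le1$. For $s\le t$ introduce the soft-margin functional⁽¹⁴⁾

$$F_{st}(u)=|u|^2+4\sum_{s\le i<t}[1-(u,b_i)]_+,\qquad [z]_+=\max(z,0).$$

Let $u_{st}$ be its minimizer and $D_{st}$ its minimum. Put

$$d_{st}=t-s-D_{st},\qquad g_{st}=\min\{1,(u_{st},b_t)\},\qquad \sigma_{st}=D_{s,t+1}-D_{st}+2g_{st}-1.$$

Then $d_{s,t+1}\le d_{st}+1$ and

$$2g_{st}=d_{s,t+1}-d_{st}+\sigma_{st}.\tag{4}$$

**Lemma.** a) *One has $\sigma_{st}\ge\min\{g_{st}^2,|g_{st}|\}$.*

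b) *If $s\le p<q$ and $d_{pq}\ge1$, then*

$$\sum_{p\le t<q}\sigma_{st}\ge\frac1{25(q-p)^2}.$$

Part a) is the usual dual-ascent estimate⁽¹⁵⁾. The point of part b) is that the bound does not depend on $s$.

**Proof.** We omit the index $s$ and put $h_t=u_{t+1}-u_t$. Since $F_t(u)-|u|^2$ is convex, $F_t(u)\ge D_t+|u-u_t|^2$. As $F_q\ge F_p$, it follows that

$$|u_q-u_p|^2\le D_q-D_p.\tag{5}$$

If $(u_t,b_t)\ge1$, then $h_t=0$ and $\sigma_t=g_t=1$. Otherwise, for every $\lambda\in[0,2]$,

$$D_{t+1}-D_t\ge|h_t|^2+4[1-g_t-(h_t,b_t)]_+\ge|h_t-\lambda b_t|^2+2\lambda(1-g_t)-\lambda^2,$$

that is,

$$\sigma_t\ge|h_t-\lambda b_t|^2+2(1-\lambda)g_t-(1-\lambda)^2.$$

Taking $\lambda=1-g_t$ for $g_t\ge-1$ and $\lambda=2$ for $g_t<-1$ proves a). Taking $\lambda=1$ gives

$$|h_t-b_t|^2\le\sigma_t,\tag{6}$$

which also holds in the first case.

Put $n=q-p$ and suppose that the sum $S$ in b) is less than $1/(25n^2)$. By a), $|g_t|<1$ and $g_t^2\le\sigma_t$ for $p\le t<q$. Hence (5) and Cauchy's inequality give

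$$\Bigl|\sum h_t\Bigr|^2\le n-2\sum g_t+S\le(\sqrt n+\sqrt S)^2.$$

By (6), the vector $b=b_p+\dots+b_{q-1}$ is within $\sqrt{nS}$ of $\sum h_t$. Therefore $|b|^2\le n(1+2\sqrt S)^2<n+1$. But for every $u$,

$$F_{pq}(u)\ge|u|^2+2n-2(u,b)\ge2n-|b|^2>n-1,$$

contrary to $d_{pq}\ge1$. The lemma is proved.

**3°. Homogeneous linear inequalities.** Put

$$\eta_n=\frac1{8\sqrt n},\qquad \pi_n=(3n)^{-5}.$$

The algorithm keeps a list $b_1,\dots,b_{t-1}$ of vectors of norm at most 1. The time $t$ advances only at corrections. An index $s<t$ has **age** $t-s$ and is **active** if $d_{st}\ge1$. Let $A_t$ be the set of active indices. Since $D_{st}>0$ for $s<t$, an active index has age $n\ge2$, and $|u_{st}|\le\sqrt n$.

The state consists of the list and of numbers $W_{st}\ge0$, $s\in A_t$. Everything else is computed from the state. For inactive indices put $W_{st}=0$. Write

$$w_{st}=\eta_{t-s}W_{st},\qquad w_t=\sum_{s\in A_t}w_{st}=w_t^{\le m}+w_t^{>m},$$

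where the last two terms collect the indices of age at most $m$ and greater than $m$. Let $m_t$ be the least integer $m\ge1$ for which

$$w_t^{>m}\le m^{-2}w_t^{\le m}.\tag{7}$$

It exists, since $m=t$ satisfies (7). The current approximation $x_j$ is the vector

$$y_t=\sum_{s\in A_t,\ t-s\le m_t}w_{st}u_{st}.\tag{8}$$

If $(y_t,a_j)>0$, the state does not change. Otherwise we append $b_t=a_j$ and put $\varkappa_t=\sum_{p\in A_{t+1}}\pi_{t+1-p}$. For $s\in A_{t+1}$, with $n=t-s$, we then set

$$W_{s,t+1}=W_{st}\bigl[1+\eta_n(g_{st}-n^{-2}-\varkappa_t)\bigr]+\pi_{n+1}(1+w_t).\tag{9}$$

For $s\in A_t$ we have $\eta_n|g_{st}|\le1/8$ and $n^{-2}+\varkappa_t\le1/2$, so the bracket lies between $3/4$ and $5/4$. Thus (9) again defines a state.

The last term of (9) gives a new index a definite share of the total weight, however large that has become. Rule (7) sets the older indices aside once they are outweighed, because their vectors $u_{st}$ may be arbitrarily long.

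**Theorem 1.** *Let algorithm (7)–(9) start from any state and be applied to any sequence (1). Let a nonempty segment $J$ and a vector $u\in H$ be such that*

$$\Phi=|u|^2+4\sum_{j\in J}[1-(u,a_j)]_+<\infty.$$

*Then the number $r$ of corrections on $J$ satisfies*

$$r\le\Phi+C\sqrt\Phi\,\ln2\Phi,$$

*with an absolute constant $C$. In particular, the algorithm is finitely convergent and (2) holds.*

**Proof.** It suffices to consider a finite $J$ with $r\ge1$. Its violated inequalities enter the list as $b_s,\dots,b_{T-1}$, where $T=s+r$, and $D_{sT}\le\Phi$. We shall prove that

$$d_{sT}\le160\sqrt r\,\ln3r.\tag{10}$$

This gives $r\le\Phi+160\sqrt r\ln3r$. Since $\Phi\ge1$, it follows first that $r=O(\Phi)$, and then that the stated estimate holds.

We may assume that $s\in A_T$, so that $r\ge2$. Let $\tau$ be the least time such that $s\in A_t$ for all $t\in[\tau,T]$. Then $\tau\ge s+2$ and $s\notin A_{\tau-1}$, whence

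$$d_{s\tau}<2,\qquad W_{s\tau}\ge\pi_r(1+w_{\tau-1}).\tag{11}$$

We estimate $W_{sT}$ from both sides.

*Estimate from below.* For $\tau\le t<T$ put $\rho_t=(t-s)^{-2}+\varkappa_t$. By part a) of the lemma, $\eta_{t-s}g_{st}^2\le\sigma_{st}/8$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/4$, and then (4), we obtain

$$\begin{aligned}\ln\frac{W_{s,t+1}}{W_{st}}&\ge\eta_{t-s}(g_{st}-\rho_t)-2\eta_{t-s}^2(g_{st}^2+\rho_t^2)\\&\ge\eta_{t-s}\Bigl[\tfrac12(d_{s,t+1}-d_{st})+\tfrac14\sigma_{st}-2(t-s)^{-2}-2\varkappa_t\Bigr].\end{aligned}\tag{12}$$

Sum over $\tau\le t<T$. The rates $\eta_n$ decrease and $d_{st}>0$ on $[\tau,T]$, so summation by parts gives

$$\sum\eta_{t-s}(d_{s,t+1}-d_{st})\ge\eta_rd_{sT}-\eta_{\tau-s}d_{s\tau}\ge\eta_rd_{sT}-\tfrac14.$$

Also $2\sum\eta_{t-s}(t-s)^{-2}\le1/4$.

The sum $2\sum\eta_{t-s}\varkappa_t$ consists of the terms $2\eta_{t-s}\pi_k$, where $p\in A_{t+1}$ and $k=t+1-p\ge2$. For each $k$, at most $k$ terms have $p<\tau$. Their total is at most $\frac14\sum k\pi_k\le1/4$. For $p\ge\tau$, part b) of the lemma gives

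$$\eta_{t-s}\le25k^2\sum_{i=p}^{t}\eta_{i-s}\sigma_{si}.$$

A given $i$ belongs to at most $k$ intervals $[p,t]$ of $k$ indices. The terms with $p\ge\tau$ therefore total at most

$$50\Bigl(\sum_{k\ge2}k^3\pi_k\Bigr)\sum_{i=\tau}^{T-1}\eta_{i-s}\sigma_{si}\le\frac14\sum_{i=\tau}^{T-1}\eta_{i-s}\sigma_{si},$$

which is cancelled by the second term in (12). Together with (11), this yields

$$W_{sT}\ge(3r)^{-5}(1+w_{\tau-1})\exp\Bigl(\frac{d_{sT}}{16\sqrt r}-1\Bigr).\tag{13}$$

*Estimate from above.* Call an index $p$ young if $p\ge s-r^2$, and old otherwise. With sums taken over active indices, put

$$P_t=\sum_{p\text{ young}}W_{pt},\qquad Q_t=1+\sum_{p\text{ old}}w_{pt}.$$

Let $\tau-1\le t<T$ and $m=t-s+r^2\le2r^2$. The young indices are exactly those of age at most $m$. We claim that

$$\sum_{p\text{ young}}w_{pt}\bigl(g_{pt}-(t-p)^{-2}\bigr)\le m^2Q_t.\tag{14}$$

If $m_t>m$, then (7) fails for $m$. Since $g_{pt}\le1$, the left side is then at most $w_t^{\le m}<m^2w_t^{>m}\le m^2Q_t$.

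If $m_t\le m$, the indices occurring in (8) are young, and they contribute at most

$$(y_t,b_t)-m_t^{-2}w_t^{\le m_t}\le-w_t^{>m_t},$$

because $(y_t,b_t)\le0$. The other young indices contribute at most $w_t^{>m_t}$. This proves (14).

Now sum (9) over the young indices. The brackets are positive, so indices that cease to be active only reduce the sum. Hence

$$P_{t+1}\le P_t+m^2Q_t-\varkappa_tw_t^{\le m}+\varkappa_t(1+w_t)=P_t+(m^2+\varkappa_t)Q_t\le P_t+5r^4Q_t.$$

An old index has age $n>r^2$, so $\eta_{n+1}\le\eta_n\le1/(8r)$. Moreover, $\sum_{k>r^2}\pi_k\le1/(900r^8)$ and $1+w_t\le P_t+Q_t$. Thus (9) also gives

$$Q_{t+1}\le\Bigl(1+\frac1{8r}\Bigr)Q_t+\frac{P_t+Q_t}{900\,r^8}.$$

Consequently $V_t=P_t+5r^5Q_t$ satisfies $V_{t+1}\le(1+2/r)V_t$, and $V_T\le e^2V_{\tau-1}$. For a young index, $W_{p,\tau-1}\le8\sqrt2\,r\,w_{p,\tau-1}\le5r^5w_{p,\tau-1}$. Therefore

$$W_{sT}\le V_T\le5e^2r^5(1+w_{\tau-1}).\tag{15}$$

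The past enters (13) and (15) only through the factor $1+w_{\tau-1}$, which cancels. We are left with

$$\frac{d_{sT}}{16\sqrt r}\le3+\ln(1215\,r^{10})\le10\ln3r.$$

This is (10), and the theorem is proved.

**Remark.** Theorem 1 covers three kinds of failure. False inequalities before the segment do not affect the estimate. Neither does replacing the stored data by any other state before the segment. Each false inequality inside the segment adds at most $4(1+|u|)$ to $\Phi$. If the solution changes at unknown moments, the estimates for the successive segments may simply be added.

**4°. A lower estimate.** Recovering too quickly at a single level of complexity spoils the leading constant for large complexities.

**Theorem 2.** *Let $H$ be infinite-dimensional. If an algorithm satisfies $R(L)\le L+\sqrt L/8$ for one integer $L\ge36$, then*

$$R(D)\ge\Bigl(1+\frac1{8L}\Bigr)D-3L\qquad\text{for all }D\ge L.$$

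*Consequently (3) holds for every algorithm.*

**Proof.** We construct a sequence in which every step is a correction, together with a vector $U$ such that $(U,a_i)=1$ for all inequalities shown so far. Initially $U=0$.

At step $j$, a *fresh* vector is a unit vector orthogonal to $x_j$ and to all earlier fresh vectors. The vectors $a_i$ and $U$ will lie in the span of the fresh vectors already chosen. Adding a multiple of a new fresh vector to $U$ therefore preserves the earlier equalities. A *simple* step shows a fresh vector and adds it to $U$.

Begin with $L$ simple steps, and continue in stages. Let $z$ be the value of $U$ at the beginning of a stage, so that $|z|^2\ge L$. Make $L$ simple steps and let $v$ be the sum of their vectors. Put

$$\theta=\frac2{\sqrt L}\le\frac13,\qquad c=\frac vL-(1+\theta)\frac z{|z|^2}.$$

Since $v\perp z$, we have $|c|\le\theta$, $(v,c)=1$ and $(U,c)=-\theta$. The last equality persists when later fresh vectors are added to $U$.

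As long as $(x_j,c)<0$, take a fresh vector $e$, show

$$a_j=c+\sqrt{1-\theta^2}\,e,$$

and add $(1+\theta)(1-\theta^2)^{-1/2}e$ to $U$. This step is a correction, $|a_j|\le1$, and $(U,a_j)=(v,a_j)=1$. It increases $|U|^2$ by $(1+\theta)/(1-\theta)\le1+3\theta$.

After $k$ such steps, the stage is a segment of $L+k$ corrections, and the vector $v$ shows that its complexity is at most $L$. Hence $k\le\sqrt L/8$, and a step with $(x_j,c)\ge0$ must arrive. At that step show $a_j=-c/\theta$ and end the stage. This too is a correction, and $(U,a_j)=1$ without any change in $U$.

The stage contains $L+k+1$ corrections and increases $|U|^2$ by at most

$$L+k+3\theta k\le L+k+\tfrac34\le2L.$$

After $N$ stages we thus have $|U|^2\le L+2LN$, and the number of corrections is at least

$$|U|^2+\frac N4\ge\Bigl(1+\frac1{8L}\Bigr)|U|^2-\frac18.$$

Take the last $N$ for which $|U|^2\le D$. Then $|U|^2>D-2L$, and the first assertion follows.

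If an $L$ as in the theorem exists, this assertion implies (3). Otherwise $R(L)>L+\sqrt L/8$ for all integers $L\ge36$, and (3) follows from the monotonicity of $R$.

**5°. Algorithms with $x_{j+1}\in\operatorname{span}\{x_j,a_j\}$.** The coefficients may depend on the entire past, and in particular on a counter of corrections.

**Theorem 3.** *Let $\dim H\ge4$, and let an algorithm of this form have $R(4)=B<\infty$. Then there is an infinite system (1) of complexity at most $64B^6$ on which every step is a correction. Thus the algorithm is not finitely convergent.*

**Proof.** Clearly $B\ge1$. Put $z_j=x_j/|x_j|$, with $z_j=0$ if $x_j=0$. We show only unit vectors $a_j\perp x_j$. Every step is then a correction, and we may write

$$z_{j+1}=\lambda_jz_j+\mu_ja_j,\qquad\lambda_j^2+\mu_j^2\le1.$$

Fix a unit vector $u\perp x_1$ and put $\varepsilon=1/(8B^3)$. We proceed in stages, each beginning with $|(u,z_j)|\le1/4$. At the beginning of a stage choose a unit vector $v$ orthogonal to $u$ and $z_j$. As long as $|(v,z_j)|\le1/2$, show a unit vector $a_j\perp z_j$ with

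$$(v,a_j)=\tfrac12,\qquad(u,a_j)=\varepsilon.$$

Such a vector exists provided that $|(u,z_j)|\le1/2$. Indeed, put $f=v/2+\varepsilon u$, and let $z'$ be the component of $z_j$ orthogonal to $u$ and $v$. If $z_j\ne0$, then $|z'|^2\ge1/2$, and the vector $f-(f,z_j)z'/|z'|^2$ has the required scalar products and squared norm at most $2|f|^2\le1$. If $z_j=0$, take $f$ itself. Adding a vector orthogonal to $u,v,z_j$ brings the norm up to 1.

After at most $B$ steps of a stage we still have $|(u,z_j)|\le1/4+B\varepsilon<1/2$, so a further step is possible unless the stage has ended. The vector $2v$ shows that the stage has complexity at most 4. It therefore ends within $B$ steps.

During the stage $|(v,z_j)|$ grows from 0 to more than $1/2$, so $\sum|\mu_j|>1$. At some step, then, $|\mu_j|>1/B$ and $|\lambda_j|\le1-1/(2B^2)$. At the end of the stage,

$$|(u,z_j)|\le\frac14\Bigl(1-\frac1{2B^2}\Bigr)+B\varepsilon=\frac14,$$

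and the next stage can begin. The vector $u/\varepsilon$ shows that the whole system has complexity at most $64B^6$.

**6°. Nonhomogeneous linear inequalities,**

$$(x,c_j)+\gamma_j>0,\qquad|c_j|^2+\gamma_j^2\le\alpha^2,$$

where $\alpha$ is known. We use the additional parameter of⁽¹⁾. Run algorithm (7)–(9) in $H\times\mathbb R$ and denote its current vector by $\{y,\xi\}$. Before each step, show it the vector $\{0,1\}$ repeatedly for as long as $\xi\le0$. Then put $x_j=y/\xi$ and show it $\alpha^{-1}\{c_j,\gamma_j\}$.

**Theorem 4.** *This algorithm is well defined from any initial state. Suppose that $(x_*,c_j)+\gamma_j\ge\varepsilon_*$ on a segment $J$, where $0<\varepsilon_*\le\alpha$, and put $D=\alpha^2(1+|x_*|^2)/\varepsilon_*^2$. Then, whatever preceded $J$, at most $D+C\sqrt D\ln2D$ steps $j\in J$ have $(x_j,c_j)+\gamma_j\le0$.*

**Proof.** A run of inserted vectors consists of corrections and has complexity at most 1, so it terminates by Theorem 1. Since $\xi>0$, the given inequality fails at $x_j$ exactly when the corresponding homogeneous one fails. The vector $(\alpha/\varepsilon_*)\{x_*,1\}$ has squared norm $D$ and scalar product at least 1 with every vector shown during $J$, including the inserted ones. It remains to apply Theorem 1.

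**7°. Strips and convex sets.** For the inequalities $|(x,c_j)+\gamma_j|<\varepsilon$, pass to the algorithm of 6° whichever of the two inequalities $\varepsilon\pm[(x,c_j)+\gamma_j]>0$ is violated, if either is. Suppose that always $|c_j|^2+(\varepsilon+|\gamma_j|)^2\le\alpha^2$. Theorem 4 then applies to every segment on which $|(x_*,c_j)+\gamma_j|\le\varepsilon-\varepsilon_*$. No estimate of $\varepsilon_*>0$ need be known.

More generally, let $E_j$ be convex sets. Suppose that whenever $x_j\notin E_j$ we are given an inequality $(x,c_j)+\gamma_j>0$, with $|c_j|=1$, that holds on $E_j$ and fails at $x_j$. Divide it by $\sqrt{1+\gamma_j^2}$ and pass it to the algorithm of 6° with $\alpha=1$.

Let the sets of some segment contain a common ball with centre $x_*$ and radius $\delta>0$, and put $\nu=\sqrt{1+|x_*|^2}$. For the inequalities given on this segment, $\beta_j=(x_*,c_j)+\gamma_j\ge\delta$ and $\sqrt{1+\gamma_j^2}\le\nu+\beta_j$. We may therefore take $\varepsilon_*=\delta/(\nu+\delta)$. Whatever sets were shown earlier, the number of steps of the segment with $x_j\notin E_j$ is at most $D+C\sqrt D\ln2D$, where $D=\nu^2(1+\nu/\delta)^2$.

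## CITED LITERATURE

1. V. A. Yakubovich, *DAN*, 166, No. 6, 1308 (1966).
2. A. B. J. Novikoff, *Proc. Symp. Math. Theory of Automata*, 12, 615 (1962).
3. V. I. Kolobov, S. Reich, R. Zalas, arXiv:1905.05660.
4. H. H. Bauschke, Tran Thanh Tung, arXiv:2604.22265.
5. G. Cavallanti, N. Cesa-Bianchi, C. Gentile, *Machine Learning*, 69, 143 (2007).
6. M. Herbster, M. K. Warmuth, *J. Mach. Learn. Res.*, 1, 281 (2001).
7. A. Daniely, A. Gonen, S. Shalev-Shwartz, Strongly adaptive online learning, *Proc. ICML* (2015).
8. K.-S. Jun, F. Orabona, S. Wright, R. Willett, *Proc. AISTATS* (2017); arXiv:1610.04578.
9. D. Adamskiy, W. M. Koolen, A. Chernov, V. Vovk, A closer look at adaptive regret, *J. Mach. Learn. Res.*, 17 (2016).
10. E. Hazan, C. Seshadhri, Efficient learning algorithms for changing environments, *Proc. ICML* (2009).
11. N. Cesa-Bianchi, Y. Mansour, G. Stoltz, *Machine Learning*, 66, 321 (2007).
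12. M. Herbster, M. K. Warmuth, *Machine Learning*, 32, 151 (1998).
13. L. Chen, H. Luo, C.-Y. Wei, *Proc. COLT* (2021); arXiv:2102.01046.
14. C. Cortes, V. Vapnik, *Machine Learning*, 20, 273 (1995).
15. S. Shalev-Shwartz, Y. Singer, *Machine Learning*, 69, 115 (2007).
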